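\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}[1]{\mathsf{#1}}

\begin{document}
\title{Positive Almost-Sure Termination of Polynomial Random Walks is Undecidable in Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{PAST of Polynomial Random Walks is Undecidable in Dimension Two}
\institute{}
\maketitle

\begin{abstract}
A polynomial random walk is a loop that picks a branch with constant probabilities and adds to its position a polynomial in the loop counter. Winkler and Kov\'acs gave a degree condition for positive almost-sure termination (PAST) of such walks with one variable and two branches, and asked for hardness results.

We show that almost-sure termination (AST) and PAST from a given starting point are undecidable for walks with two variables, the guard $x>0\wedge y>0$, steps of degree one and a sufficiently large fixed number of branches. Both the second variable and the additional branches are needed: the problems are decidable for one variable, and we decide them in polynomial space for two branches in any dimension. We also locate the limit of tail bounds for the stopping time $T$. For zero-drift walks of degree $d\geq1$, it is known that $\EE(T^s)$ is finite whenever $s<d+\frac12$. We prove that in dimension two its finiteness is undecidable for every $s>d+\frac12$. Our reductions store the configuration of a counter machine in the value of the loop counter.
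\end{abstract}

\section{Introduction}

A probabilistic loop is almost-surely terminating (AST) if it stops with probability one, and positively almost-surely terminating (PAST) if its expected number of iterations is finite. Both properties are undecidable for general programs~\cite{KK}, which motivates the search for classes of loops whose termination can be read off from their updates. \emph{This paper shows that, for random walks with polynomially growing steps, no complete criterion of this kind survives the passage from the half-line to the quarter plane.}

Winkler and Kov\'acs~\cite{WK} study loops with guard $y>0$ whose $n$-th iteration adds one of two polynomials $q_1(n),q_2(n)$ to $y$. They prove PAST when the degree $d$ of the steps exceeds both the degree of the drift and a threshold depending on the branch probability. They also compute bounds $\PP(T>n)=O(n^{-\gamma})$ for the stopping time $T$, and deduce finiteness of higher moments. Hardness results and more complex updates are left as future work.

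On the half-line, the room for improvement is settled by a theorem of Denisov, Sakhanenko and Wachtel~\cite{DSW}. If the drift has degree below $d$ and $T$ is unbounded, the tail exponent is exactly $d+\frac12$. For $d=1$ this is $1.5$, where~\cite{WK} certifies $1.1189$ for a fair coin. The same theorem leads to a decision procedure (Proposition~\ref{prop:one}).

\begin{figure}[t]
\centering
\begin{minipage}{0.7\textwidth}
\begin{algorithmic}
\State $n\gets0$; \ $x\gets x_0$; \ $y\gets y_0$
\While{$x>0\wedge y>0$}
\State $n\gets n+1$
\State draw $i\in\{1,\dots,r\}$ with probability $p_i$
\State $x\gets x+a_in+b_i$
\State $y\gets y+a'_in+b'_i$
\EndWhile
\end{algorithmic}
\end{minipage}
\caption{Loops for which AST and PAST are undecidable. The coefficients are integers and the probabilities are rational constants.}\label{fig:loop}
\end{figure}

One may expect the loops of Figure~\ref{fig:loop} to be equally tame. Their bodies contain no conditionals, and the increments never depend on $x$ or $y$. Each variable is a sum of independent random variables, and its own exit time is well understood. We prove that these loops nevertheless simulate arbitrary computations.

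\paragraph{Our approach.}
We encode the configuration of a counter machine, including its control state, as a \emph{time}. The walk remembers the counter value $m$ at which it last took a distinguished reset branch. We choose the steps so that the next reset keeps the walk in the quarter plane only at a time $f(m)$, where $f$ belongs to a finite list of affine maps. Times are integers, so the walk can use only those maps for which $f(m)$ is an integer. This divisibility test replaces the missing conditionals.

While the simulation lasts, every iteration ends the loop with probability at least $\frac12$. If the machine halts, some run moves far away from both axes. From there the walk behaves as its drift and variance suggest.

\paragraph{Our contributions.}
All results concern a given starting point, rational data, and the guard that all variables are positive.\footnote{Proofs are collected in the Appendix.}
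\begin{itemize}
\item AST and PAST are undecidable for the loops of Figure~\ref{fig:loop}, already for a fixed number $r$ of branches. No algorithm distinguishes $\EE(T)\leq2$ from $\PP(T=\infty)>0$ (Theorem~\ref{thm:main}). With a third variable, PAST is undecidable even among walks known to be AST (Corollary~\ref{cor:three}).
\item For every integer $d\geq1$ and every $s>d+\frac12$, finiteness of $\EE(T^s)$ is undecidable for two-dimensional walks of degree $d$ with zero drift (Theorem~\ref{thm:moments}). The threshold is optimal, since all moments of order below $d+\frac12$ are finite for these walks.
\item For walks with two branches, AST and PAST are decidable in polynomial space, in any dimension and degree (Theorem~\ref{thm:two}).
\end{itemize}

\section{Polynomial Random Walks in Several Dimensions}\label{sec:model}

This section fixes the model and collects the probabilistic facts that we use for both the undecidable and the decidable cases.

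\subsection{Programming Model}\label{sec:prog}

\begin{definition}[Polynomial random walk]
A \emph{polynomial random walk} of dimension $k$ with $r$ branches consists of a starting point $\vec y_0\in\mathbb{Q}_{>0}^k$, steps $\vec q_i=(q_{i1},\dots,q_{ik})\in\mathbb{Q}[n]^k$ for $1\leq i\leq r$, and positive rational probabilities $p_1,\dots,p_r$ with sum $1$. Let $I_1,I_2,\dots$ be independent with $\PP(I_t=i)=p_i$. The \emph{coordinates} and the \emph{stopping time} of the walk are
\[
Y_j(n)=y_{0j}+\sum_{t=1}^n q_{I_tj}(t),\qquad
T=\inf\{n: Y_j(n)\leq0\text{ for some }j\}.
\]
The \emph{degree} of the walk is $\max_{i,j}\deg q_{ij}$. The walk is AST if $\PP(T<\infty)=1$, and PAST if $\EE(T)<\infty$.
\end{definition}

The model of~\cite{WK}, with rational data, is the case $k=1$, $r=2$. Figure~\ref{fig:loop} is the case of dimension two and degree one. A \emph{run} is a finite or infinite sequence of branches. It \emph{survives} if the guard holds after each of its steps. Every finite run has positive probability.

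Two variations simplify our constructions. First, the counter may start at a natural number $m_0$. This amounts to replacing $\vec q_i(n)$ by $\vec q_i(n+m_0)$, and $T$ still denotes the number of iterations. Second, the guard may ask that all coordinates are \emph{non-negative}. Indeed, if $D$ is a common denominator of the coefficients and starting values, then $Y_j\geq0$ is equivalent to $DY_j+1>0$. The coordinates $DY_j+1$ form a walk with integer coefficients.

\subsection{Drift, Noise and Escape}

\begin{definition}[Types of coordinates]
Coordinate $j$ has \emph{drift} $\mu_j=\sum_ip_iq_{ij}$ and \emph{noise degree} $e_j=\max_i\deg(q_{ij}-\mu_j)$, where $\deg0=-\infty$. It is \emph{deterministic} if $e_j=-\infty$. Otherwise it is
\begin{itemize}
\item \emph{rising}, if $\deg\mu_j\geq e_j$ and $\mu_j$ has a positive leading coefficient;
\item \emph{falling}, if $\deg\mu_j\geq e_j$ and $\mu_j$ has a negative leading coefficient;
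\item \emph{balanced}, if $\deg\mu_j<e_j$.
\end{itemize}
A balanced coordinate with $e_j=0$ is \emph{neutral}. The walk has \emph{zero drift} if $\mu_j=0$ for all $j$.
\end{definition}

The two variations above preserve these types. Being balanced is the drift hypothesis of~\cite{WK}, and a neutral coordinate is an ordinary centered random walk. The next lemma is a direct consequence of~\cite{Hoeffding} and~\cite{DSW}.

\begin{lemma}[Tail bounds from one coordinate]\label{lem:tail}
If some coordinate is falling, then $\PP(T>n)$ decays exponentially. If some coordinate is balanced with noise degree $e$, then $\PP(T>n)\leq n^{-e-1/2+o(1)}$.
\end{lemma}

In the other direction, it suffices to get the rising coordinates far above the size of their noise.

\begin{lemma}[Escape]\label{lem:escape}
Suppose that at most one coordinate is neutral and all others are rising. Suppose also that, for every $A$, there is a surviving run of some length $N\geq A$ with $Y_j(N)\geq AN^{e_j}$ for all rising $j$. Then the walk is not PAST. If no coordinate is neutral, it is not AST.
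\end{lemma}

The second hypothesis concerns only the existence of certain runs. It is here that the undecidability arises.

\section{Computing with the Loop Counter}\label{sec:undec}

We first translate counter machines into affine maps without control states (Section~\ref{sec:rules}), and then into walks (Section~\ref{sec:walk}). Sections~\ref{sec:past} and~\ref{sec:moments} draw the consequences for termination.

\subsection{Affine Rule Systems}\label{sec:rules}

\begin{definition}[Rule system]
A \emph{rule} is a map $f(m)=\alpha m+\beta$ with $\alpha,\beta\in\mathbb{Q}$ and $\alpha\geq2$. A \emph{rule system} $(F,m_0)$ consists of a finite set $F$ of rules and an integer $m_0\geq2$ such that $m_0\geq|\beta|+2$ for every rule in $F$. Its \emph{reachable set} $R$ is the least set of integers that contains $m_0$, and contains $f(m)$ whenever $m\in R$, $f\in F$ and $f(m)$ is an integer.
\end{definition}

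For every $f\in F$ and $m\geq m_0$, the definition gives
\begin{equation}\label{eq:rule}
f(m)\geq m+2\qquad\text{and}\qquad 0\leq f^{-1}(m+1)\leq m .
\end{equation}
The following lemma adapts the prime encodings of Minsky~\cite{Minsky} and Conway~\cite{Conway}. We need a version in which every rule is expanding and is selected by integrality alone, without priorities or case distinctions.

\begin{lemma}[Rule systems simulate counter machines]\label{lem:rules}
From a two-counter machine $M$ one can compute a set $F$ of rules and a prime $h$, and from each input of $M$ a number $m_0$, with the following property. The pair $(F,m_0)$ is a rule system, and $M$ halts on the input if and only if $R$ contains a multiple of $h$.
\end{lemma}

\subsection{From Rule Systems to Walks in the Quarter Plane}\label{sec:walk}

Fix a rule system $(F,m_0)$, a prime $h$ and an integer $d\geq1$. Put
\[
f_*(m)=\frac{2h+1}{h}\,m,\qquad \eta=\frac1{4h+2}.
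\]
The rule $f_*$ also satisfies~\eqref{eq:rule}. For an integer $m$, the value $f_*(m)$ is an integer exactly when $h$ divides $m$.

\begin{definition}[The walk $\mathcal W_d$]
The walk $\mathcal W_d$ has coordinates $(x,y)$ and guard $x\geq0\wedge y\geq0$. It starts with counter value $m_0$ at the point $(0,2m_0)$. Its branches are
\begin{align*}
\br{wait}&=(1,\ 1),\\
\br{test}_f&=\bigl(2n+4+f^{-1}(n+1),\ \ 1-n-f^{-1}(n+1)\bigr)\qquad(f\in F),\\
\br{probe}&=\bigl(2n+4+f_*^{-1}(n+1)+\eta,\ \ 1-n-f_*^{-1}(n+1)\bigr),\\
\br{reset}&=(-3n,\ 2n),\\
\br{up}&=(-3n-\eta,\ 10n^d),\\
\br{right}&=(10n^d,\ -3n-\eta).
\end{align*}
The branches $\br{up}$ and $\br{right}$ have probability $\frac14$ each. The other branches share the remaining $\frac12$ equally.
\end{definition}

The point $(0,2m)$ at counter value $m$ represents the number $m$. Suppose the walk waits there and takes $\br{test}_f$ at counter value $t$. It arrives at
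\begin{equation}\label{eq:aftertest}
\bigl(3(t+1)-\delta,\ \delta\bigr),\qquad\text{where }\delta=m-f^{-1}(t+1).
\end{equation}
The guard on $y$ demands $\delta\geq0$. If $\br{reset}$ follows, the guard on $x$ demands $\delta\leq0$. Together they force $t+1=f(m)$, and the walk then represents $f(m)$. The branch $\br{probe}$ works in the same way for $f_*$, but leaves a surplus $\eta$ in $x$, which pays for $\br{up}$.

\begin{example}
Let $F$ consist of $f(m)=5m/2$, and let $m_0=4$. Four waits lead from $(0,8)$ to $(4,12)$. The test at counter value $9$ leads to $(30,0)$, and the reset at counter value $10$ to $(0,20)$. A test one iteration later would give $y=-0.4$. A test one iteration earlier would give $x=26.6$, whereas the following reset costs $27$.

Here $R=\{4,10,25\}$. As the proof of Theorem~\ref{thm:main} shows, the six-branch walk $\mathcal W_1$ is therefore PAST for $h=3$, and not AST for $h=5$.\qed
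\end{example}

Since the loop cannot prescribe the order of its branches, we must check that no other order gains anything. This is the content of the next lemma.

\begin{lemma}[Confinement]\label{lem:trap}
If $R$ contains no multiple of $h$, then every surviving run of $\mathcal W_d$ satisfies $x\leq3(n+1)$ and $y\leq2n$ at each counter value $n$. In particular, taking $\br{up}$ or $\br{right}$ always ends the loop.
\end{lemma}

\begin{lemma}[Release]\label{lem:release}
If $R$ contains a multiple of $h$, then there are $c>0$ and an infinite surviving run of $\mathcal W_d$ with $\min(x,y)\geq cn^{d+1}$ at all large counter values $n$.
\end{lemma}

\subsection{Undecidability of AST and PAST}\label{sec:past}

Both coordinates of $\mathcal W_1$ are rising. Lemmas~\ref{lem:escape}--\ref{lem:release} thus yield our main result.

\begin{theorem}[Undecidability in dimension two]\label{thm:main}
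From a two-counter machine $M$ and an input one can compute a loop of the form of Figure~\ref{fig:loop} such that
\begin{enumerate}
\item if $M$ does not halt on the input, then $\PP(T>n)\leq2^{-n}$ for all $n$, and hence $\EE(T)\leq2$;
\item if $M$ halts on the input, then $\PP(T=\infty)>0$.
\end{enumerate}
The number $r$ of branches, the probabilities $p_i$ and the slopes $a_i,a_i'$ depend only on $M$. Consequently, there is an $r$ for which AST and PAST are $\Pi^0_1$-hard for walks of dimension two and degree one with $r$ branches.
\end{theorem}

\paragraph{\bf On the completeness of proof rules.}
The non-halting inputs of a universal machine are not recursively enumerable. Hence every sound method for AST or PAST whose certificates can be enumerated and checked fails on some loop of Figure~\ref{fig:loop} with $\EE(T)\leq2$. This covers every effective extension of the inductive bounds of~\cite{WK}. It also covers semialgebraic ranking supermartingales with semialgebraic inductive invariants, checked over the reals.

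Adding an independent symmetric random walk isolates the hardness of PAST from that of AST.

\begin{corollary}[PAST among AST walks]\label{cor:three}
PAST is undecidable for walks of dimension three and degree one that have a neutral coordinate. All such walks are AST.
\end{corollary}

\subsection{Higher Moments of Walks with Zero Drift}\label{sec:moments}

The walks of Theorem~\ref{thm:main} do not satisfy the drift hypothesis of~\cite{WK}. We now impose that hypothesis in its strongest form, zero drift. By Lemma~\ref{lem:tail}, a zero-drift walk of degree $d\geq1$ has $\EE(T^s)<\infty$ for all $0<s<d+\frac12$, so it is PAST. The remaining question is which higher moments are finite.

We cancel the drift of $\mathcal W_d$ by one rare and very long step towards the origin. During the simulation this step ends the loop. After a release it dominates the variance of both coordinates, so that they move almost in parallel. The walk then survives almost as long as a one-dimensional walk.

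\begin{theorem}[Undecidability above the order $d+\frac12$]\label{thm:moments}
Fix an integer $d\geq1$ and a real $s>d+\frac12$. From a two-counter machine $M$ and an input one can compute a walk of dimension two and degree $d$ with zero drift such that
\begin{enumerate}
\item if $M$ does not halt on the input, then $\PP(T>n)\leq2^{-n}$ for all $n$;
\item if $M$ halts on the input, then $\PP(T>n)\geq cn^{-s}$ for some $c>0$ and all $n\geq1$.
\end{enumerate}
The number of branches depends only on $M$. Consequently, it is undecidable for such walks whether $\EE(T^s)$ is finite.
\end{theorem}

For instance, every zero-drift loop of Figure~\ref{fig:loop} of degree one has finite expected runtime, but it is undecidable whether the runtime has finite variance.

Theorem~\ref{thm:moments} also limits the computation of tail bounds. Consider an algorithm that returns, for each two-dimensional zero-drift walk of degree $d$, a rational $\gamma$ with $\PP(T>n)=O(n^{-\gamma})$. For every rational $\varepsilon>0$, it must return some $\gamma\leq d+\frac12+\varepsilon$ on a walk whose tail is in fact at most $2^{-n}$. Otherwise, comparing $\gamma$ with $s=d+\frac12+\varepsilon$ would decide the halting problem.

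\section{Decidable Cases}\label{sec:dec}

Theorem~\ref{thm:main} extends the model of~\cite{WK} by a second variable and by more branches. We show that neither extension is enough on its own. The first statement is a routine consequence of~\cite{DSW}.

\begin{proposition}[One variable]\label{prop:one}
AST and PAST are decidable for walks of dimension one, with any number of branches.
\end{proposition}

With two branches, all coordinates are driven by the same coin. At late times each coordinate favors one of the two outcomes. Measured in units of the noise, the coordinates thus bound the number of heads from below and from above. If they are rising, the interval between the bounds widens at a constant rate until it has length two, after which the walk can be steered inside it forever. A confinement such as that of Lemma~\ref{lem:trap} can therefore last only for a computable time.

\begin{theorem}[Two branches]\label{thm:two}
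AST and PAST are decidable in polynomial space for walks with two branches. The dimension and the degree are part of the input, and polynomials are given as lists of all their coefficients, written in binary.
\end{theorem}

\section{Related Work}

The closest work is~\cite{WK}, from which we take the model and the question of hardness. The exponent $d+\frac12$ for weighted random walks on the half-line is due to Aurzada and Baumgarten~\cite{AB}. Denisov, Sakhanenko and Wachtel~\cite{DSW} extended it to general independent increments and moving boundaries. Our polynomial upper bounds on tails come from their theorem.

Kaminski and Katoen~\cite{KK} place AST and PAST of general programs in the arithmetical hierarchy. Decidability is known for constant probability programs~\cite{GGH}. It is also known for almost-sure reachability of zero in some counter of a probabilistic multi-counter automaton~\cite{BKKNK}. The latter result covers AST of our walks of degree zero, so the degree in Theorem~\ref{thm:main} is optimal for AST. Meyer and Giesl~\cite{MG} decide PAST on all inputs for loops with a conjunctive linear guard and two commuting, diagonalizable linear updates. Our updates in general neither commute nor are diagonalizable, and our starting point is given.

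Gamarnik~\cite{Gamarnik} proves that stability is undecidable for constrained random walks in an orthant. There the step distribution depends on which coordinates vanish, which provides zero tests. In our model it is independent of the position. Undecidability is also known for reachability under planar affine maps~\cite{BP}, for mortality of piecewise affine maps of $\mathbb{Z}^2$~\cite{BenAmram}, and for termination of integer linear constraint loops from all initial states~\cite{SLC}. These models can rescale variables or constrain the next step by the current state, whereas our loops only translate by a function of time.

Lemma~\ref{lem:rules} follows~\cite{Minsky,Conway}, and Collatz-type maps also underlie~\cite{BenAmram}. Forcing an inexact computation to be exact by opposing inequalities is a familiar device for vector addition systems, see for example~\cite{CLLLM}. What is new here is that the arithmetic is performed on the loop counter, with two coordinates and no control states.

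\section{Conclusions}

We showed that AST and PAST of polynomial random walks from a given starting point are undecidable in dimension two and degree one, and decidable with one variable or with two branches. For zero-drift walks of degree $d\geq1$ in dimension two, the order $d+\frac12$ separates moments of the stopping time that are always finite from moments whose finiteness is undecidable.

We do not settle the moment of order exactly $d+\frac12$. The least number of branches needed for undecidability is also open: it is at least three, while our upper bound comes from a universal machine.

\appendix
\section{Appendix}

\subsection{Proofs of the Tail and Escape Properties}

We use two published results.

\medskip\noindent\emph{Hoeffding's inequality}~\cite{Hoeffding}. Let $X_1,\dots,X_\ell$ be independent and centered with $|X_t|\leq b$, and let $a>0$. Then $\PP(\sum X_t\geq a)$ and $\PP(\sum X_t\leq-a)$ are at most $\exp(-a^2/(2\ell b^2))$.

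\medskip\noindent\emph{First-passage asymptotics}~\cite[Theorem~2]{DSW}. Let $X_1,X_2,\dots$ be independent and centered, with positive finite variances, and let them satisfy the Lindeberg condition. Put $B_n^2=\sum_{t\leq n}\EE(X_t^2)$. Let $g_n=o(B_n)$ and $\tau=\inf\{n\geq1:X_1+\dots+X_n\leq g_n\}$. If $\PP(\tau>n)>0$ for all $n$, then $\PP(\tau>n)\sim L(B_n^2)/B_n$ for a positive, slowly varying function $L$.

\begin{proof}[of Lemma~\ref{lem:tail}]
Let coordinate $j$ be falling, with $\deg\mu_j=d$. There are $c,C>0$ such that, for large $n$, we have $\EE(Y_j(n))\leq-cn^{d+1}$ and the first $n$ centered steps are bounded by $Cn^d$. Hence
\[
\PP(T>n)\leq\PP(Y_j(n)>0)\leq\exp\bigl(-c^2n/(2C^2)\bigr).
\]

Let coordinate $j$ be balanced with noise degree $e$. The variance of its $t$-th step is a polynomial in $t$ of degree $2e$, so it is positive for all $t$ beyond some $N$. Condition on one of the finitely many runs of length $N$, and consider the centered steps that follow. Then $B_n=\Theta(n^{e+1/2})$. The first $n$ centered steps are $O(n^e)$, which gives the Lindeberg condition. The boundary $g_n=-Y_j(N)-\sum_{t=N+1}^{N+n}\mu_j(t)$ is $O(n^e)$, since $\deg\mu_j<e$. So the exit time of coordinate $j$ is either bounded or has tail $n^{-e-1/2+o(1)}$. It is an upper bound for $T$.\qed
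\end{proof}

\begin{proof}[of Lemma~\ref{lem:escape}]
Scale the walk so that it takes integer values. Choose $c,C>0$ such that, for all large $t$, we have $|q_{ij}(t)-\mu_j(t)|\leq Ct^{e_j}$ for all $i,j$, and $\mu_j(t)\geq ct^{e_j}$ for all rising $j$. Condition on a run of length $N$ as in the hypothesis, for a large $A$ to be fixed below. Let $E_\ell$ be the event that $Y_j(N+\ell)\leq0$ for some rising $j$.

For $1\leq i\leq\ell$ we have $N+i\geq(N+\ell)i/\ell$. A rising coordinate therefore satisfies
\[
\sum_{i=1}^{\ell}\mu_j(N+i)\ \geq\ c(N+\ell)^{e_j}\sum_{i=1}^{\ell}(i/\ell)^{e_j}\ \geq\ \frac{c\,\ell\,(N+\ell)^{e_j}}{e_j+1}.
\]
Hoeffding's inequality with $b=C(N+\ell)^{e_j}$ gives $\PP(E_\ell)\leq k\exp(-\gamma\ell)$, for some $\gamma>0$ that does not depend on $A$ or $N$.

Choose $\ell_0$ with $\sum_{\ell>\ell_0}(1+C\ell)k\exp(-\gamma\ell)<1$. Then choose $A\geq\ell_0$ so large that the bounds above hold for $t\geq A$ and that $A>2^{e_j}C\ell_0$ for all $j$. Within $\ell_0$ steps, a rising coordinate loses at most $\ell_0C(2N)^{e_j}<AN^{e_j}$. So $E_\ell$ is impossible for $\ell\leq\ell_0$, and
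\begin{equation}\label{eq:sum}
\sum_{\ell\geq1}(1+C\ell)\,\PP(E_\ell)<1.
\end{equation}
If no coordinate is neutral, \eqref{eq:sum} gives $\PP(T=\infty)>0$.

Otherwise, let $Z$ be the neutral coordinate and $z=Z(N)\geq1$. Suppose that $\EE(T)<\infty$. Wald's identity gives $\EE(Z(T))=z$. On the event $T=N+\ell$ we have $Z(T)\leq z+C\ell$, and even $Z(T)\leq0$ unless $E_\ell$ occurs. By~\eqref{eq:sum}, we obtain the contradiction $z\leq\sum_\ell(z+C\ell)\PP(E_\ell)<z$.

The run on which we conditioned has positive probability, so both conclusions also hold unconditionally.\qed
\end{proof}

\subsection{Correctness of the Reductions}

\begin{proof}[of Lemma~\ref{lem:rules}]
The machine has one halting state. Every other state $u$ carries one instruction, which acts on one of the two counters. It either increments the counter and goes to $u'$, or it is a conditional: if the counter is positive, decrement it and go to $u'$, and otherwise go to $u''$. By alternating between two copies of the non-halting states, we may assume $u',u''\neq u$.

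Let $b=2$ for instructions on the first counter and $b=3$ for those on the second. For each conditional state $u$, add auxiliary states $u_1,\dots,u_{b-1}$. Assign distinct primes $\pi_u\geq7$ to all states, including the auxiliary ones. Let $\Pi$ be their product, let $h$ be the prime of the halting state, and let $J\geq6\Pi$ be a power of $5$.

Write $[u\to v:\varphi]$ for the map $m\mapsto\pi_v\,\varphi(m/\pi_u)$. An increment contributes the rule $[u\to u':z\mapsto Jbz]$ to $F$. A conditional contributes $[u\to u':z\mapsto Jz/b]$ and, for $1\leq i<b$, the rules
\[
[u\to u_i:\ z\mapsto J(z+i\Pi)/b],\qquad
[u_i\to u'':\ z\mapsto J(bz-iJ\Pi)].
\]
All slopes are at least $J/(3\Pi)\geq2$. A \emph{code} of the configuration with state $u$ and counter values $c_1,c_2$ is any number $\pi_u2^{c_1}3^{c_2}5^w$ with $w\in\mathbb{N}$. Let $m_0$ be a code of the initial configuration, with $w$ so large that $(F,m_0)$ is a rule system.

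Each $\varphi$ above has the form $(\alpha_1z+\alpha_2)/\alpha_3$ with integers $\alpha_i$, where $\alpha_1,\alpha_3$ are coprime to $\Pi$ and $\Pi$ divides $\alpha_2$. The rule $[u\to v:\varphi]$ sends $m$ to
\[
\frac{\pi_v(\alpha_1m+\alpha_2\pi_u)}{\alpha_3\pi_u}.
\]
As $v\neq u$, this is not an integer unless $\pi_u$ divides $m$. Now let $m=\pi_uz$ with an integer $z$ coprime to $\Pi$. Only rules leaving $u$ can give an integer. Such a rule does so exactly when $\varphi(z)$ is an integer, and then $\varphi(z)$ is again coprime to $\Pi$.

Suppose that $m=\pi_uz$ is a code. An increment rule leads to a code of the next configuration. For a conditional, exactly one of $z,z+\Pi,\dots,z+(b-1)\Pi$ is divisible by $b$, so exactly one rule applies. If $b$ divides $z$, the counter is positive and the rule decrements it. Otherwise the counter is zero and the rule leads to some $u_i$. The only rule leaving $u_i$ then gives $\pi_{u''}J^2z$, a code of the next configuration.

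Hence $R$ consists of one code for each configuration of the computation, together with intermediate numbers for auxiliary states. Each element is divisible by exactly one of the primes $\pi_u$, namely that of its state. The claim follows.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:trap}]
We show by induction that, at counter value $n$, a surviving run is at a position of one of two kinds.
\begin{description}
\item[(A)] $(x,y)=(n-m,\ n+m)$, where $m\in R$ and $m\leq n$.
\item[(B)] $(x,y)=(3(n+1)-\delta-2\ell+\theta,\ \delta+\ell)$. Here $n=t+\ell$ with integers $\ell\geq0$ and $t>m$, where $m\in R$ and $\delta=m-f^{-1}(t+1)\geq0$. Either $f\in F$ and $\theta=0$, or $f=f_*$ and $\theta=\eta$.
\end{description}

We first derive bounds for these positions. For kind (A), we have $x<3(n+1)$ and $y\leq2n$. For kind (B), \eqref{eq:rule} gives $\delta\leq m<t$, and so $y<n$. If $\theta=\eta$, then $\delta=m-h(t+1)/(2h+1)$ is an integer multiple of $2\eta$. It is nonzero because $h$ does not divide $m$. Thus $\delta\geq2\eta$ and $x<3(n+1)$. If $\theta=0$, then $x\leq3(n+1)$, with equality only for $\delta=\ell=0$. So the inequalities of the lemma hold for both kinds.

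The initial position is of kind (A). Consider a step from a position of either kind. It is taken with counter value $n+1$.
\begin{itemize}
\item $\br{wait}$ preserves both kinds. For kind (B) it increases $\ell$ by one.
\item $\br{up}$ and $\br{right}$ subtract $3(n+1)+\eta$ from $x$ and $y$, respectively. By the bounds above, they end the loop.
\item From kind (A), $\br{test}_f$ and $\br{probe}$ lead to~\eqref{eq:aftertest} with $t=n+1$, shifted by $(\theta,0)$. This ends the loop if $\delta<0$, and is of kind (B) otherwise.
\item From kind (B), these branches subtract at least $n$ from $y$, by~\eqref{eq:rule}. Since $y<n$, they end the loop.
\item $\br{reset}$ ends the loop unless $x\geq3(n+1)$. This requires kind (B) with $f\in F$ and $\theta=\delta=\ell=0$. Then $f(m)=n+1$, so $n+1\in R$. The new position $(0,2(n+1))$ is of kind (A), with $n+1$ in the role of $m$.\qed
\end{itemize}
\end{proof}

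\begin{proof}[of Lemma~\ref{lem:release}]
Suppose the walk is at $(0,2m)$ with counter value $m\in R$, and that $m'=f(m)$ is an integer for some $f\in F$. By~\eqref{eq:rule}, $m'-2\geq m$. Wait until the counter has value $m'-2$. By~\eqref{eq:aftertest}, $\br{test}_f$ then leads to $(3m',0)$, and $\br{reset}$ leads to $(0,2m')$ at counter value $m'$. By induction, for every $m\in R$ some surviving run reaches $(0,2m)$ at counter value $m$.

Take $m\in R$ divisible by $h$, and let $m'=f_*(m)$. Wait until the counter has value $m'-2$. Then $\br{probe}$ leads to $(3m'+\eta,0)$, and $\br{up}$ leads to $(0,10(m')^d)$.

From now on alternate $\br{right}$ and $\br{up}$. The step at counter value $n>m'$ adds $10n^d$ to one coordinate. It subtracts $3n+\eta\leq8(n-1)^d$ from the other, which has just gained $10(n-1)^d$. So the run survives, and each coordinate keeps at least $2t^d$ from every second counter value $t\geq m'$. Summing these gains proves the claim.\qed
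\end{proof}

We record two bounds on the drift $\vec\mu=(\mu_1,\mu_2)$ of $\mathcal W_d$. Let $\nu_j$ be the coefficient of $n^d$ in $\mu_j$. Then
\begin{equation}\label{eq:drift}
\nu_1,\nu_2\geq\tfrac14\qquad\text{and}\qquad\mu_2(n)\geq\tfrac n2\quad\text{for }n\geq m_0.
\end{equation}
For $d\geq2$ we have $\nu_j=\frac{10}4$. For $d=1$ all slopes are at least $-3$, so $\nu_j\geq\frac{10-3}{4}-\frac32=\frac14$. For the second bound, the $y$-components of $\br{up}$ and $\br{right}$ sum to at least $6n$. By~\eqref{eq:rule}, those of the other branches are at least $-2n$. Hence $\mu_2(n)\geq\frac{6n}4-n$.

\begin{proof}[of Theorem~\ref{thm:main}]
Take $F,h,m_0$ from Lemma~\ref{lem:rules} and build $\mathcal W_1$. The transformations of Section~\ref{sec:prog} bring it into the form of Figure~\ref{fig:loop}. The input of $M$ affects only $m_0$, and thus only the starting point and the constant terms of the steps.

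If $M$ does not halt, then by Lemma~\ref{lem:trap} a surviving run never takes $\br{up}$ or $\br{right}$. Hence $\PP(T>n)\leq2^{-n}$.

Suppose that $M$ halts. By~\eqref{eq:drift}, both coordinates are rising, with noise degree one. Along the run of Lemma~\ref{lem:release} they grow quadratically. Lemma~\ref{lem:escape} gives $\PP(T=\infty)>0$.

For the last claim, fix a two-counter machine whose set of halting inputs is $\Sigma^0_1$-complete~\cite{Minsky}.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:three}]
Walks with a neutral coordinate are AST by Lemma~\ref{lem:tail}. Extend the walk of Theorem~\ref{thm:main} by a third coordinate starting at $1$. Split every branch into two equally likely ones, which add $+1$ and $-1$ to this coordinate.

If $M$ does not halt, then still $\EE(T)\leq2$. If $M$ halts, follow the run of Lemma~\ref{lem:release} and always add $+1$ to the third coordinate. By Lemma~\ref{lem:escape}, the walk is not PAST.\qed
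\end{proof}

\begin{proof}[of Theorem~\ref{thm:moments}]
\emph{Construction.} Let $\kappa=d+\frac12$ and $c_0=\exp(-8\kappa)/(3\sqrt{2\pi})$. Since $s>\kappa$, we can fix integers $\rho\geq2$ and $\lambda\geq4$ with
\begin{equation}\label{eq:const}
c_0\rho^{-\kappa}\geq\rho^{-s}\qquad\text{and}\qquad 8\cdot42^2\rho^{2\kappa}/\lambda\leq c_0\rho^{-\kappa}.
\end{equation}
They depend only on $d$ and $s$. Take $F,h,m_0$ from Lemma~\ref{lem:rules} and build $\mathcal W_d$, with drift $\vec\mu$. Multiply all its probabilities by $\lambda/(\lambda+1)$, and add the branch
\[
\br{drop}=-\lambda\,\vec\mu(n)\qquad\text{with probability }1/(\lambda+1).
\]
The new walk has degree $d$ and zero drift. In this proof, $Y_j(n)$ denotes its coordinate $j$ at counter value $n$.

\smallskip\noindent\emph{$M$ does not halt.} By~\eqref{eq:drift}, $\br{drop}$ at counter value $n+1$ subtracts at least $2(n+1)$ from $y$. By Lemma~\ref{lem:trap}, the first use of $\br{drop}$, $\br{up}$ or $\br{right}$ ends the loop. These branches have total probability at least $\frac12$, so $\PP(T>n)\leq2^{-n}$.

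\smallskip\noindent\emph{$M$ halts.} Let $\zeta_t=-\lambda$ if $\br{drop}$ is taken at counter value $t$, and $\zeta_t=1$ otherwise. These variables are independent, with mean $0$ and variance $\lambda$. Define $V_{j,t}$ by
\[
\bigl(Y_j(t)-Y_j(t-1)\bigr)/\nu_j=t^d\zeta_t+V_{j,t}.
\]
For each $j$, the $V_{j,t}$ are independent and centered. For $\br{drop}$, the value of $V_{j,t}$ is a polynomial in $t$ of degree less than $d$. For any other branch, it is a polynomial of degree at most $d$ whose coefficient of $t^d$ has absolute value at most $10/\nu_j+1\leq41$. Hence $|V_{j,t}|\leq42t^d$ for all large $t$.

Call a counter value $N$ \emph{good} if the run survives up to $N$ and $Y_j(N)\geq\nu_j\sqrt\lambda\,N^\kappa$ for $j=1,2$. Since $\kappa<d+1$, Lemma~\ref{lem:release} shows that every large $N$ is good with positive probability. For $N\leq n\leq\rho N$ put
\[
U(n)=\frac{1}{\sqrt\lambda\,N^\kappa}\sum_{N<t\leq n}t^d\zeta_t,\qquad
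W_j(n)=\frac{1}{\sqrt\lambda\,N^\kappa}\sum_{N<t\leq n}V_{j,t}.
\]
Let $G_N$ be the event that
\[
\min_nU(n)>-\tfrac12,\qquad U(\rho N)>\rho^\kappa,\qquad\max_{j,n}|W_j(n)|<\tfrac12 .
\]
If $N$ is good, then $Y_j(n)\geq\nu_j\sqrt\lambda N^\kappa\,(1+U(n)+W_j(n))$. So if $N$ is good and $G_N$ occurs, then $\rho N$ is good.

We bound $\PP(G_N)$ from below as $N\to\infty$. The summands of $U$ are independent, centered and uniformly $O(N^{-1/2})$. Their total variance tends to $v=(\rho^{2\kappa}-1)/(2\kappa)$. By the invariance principle for triangular arrays~\cite{Prokhorov}, the pair $(\min_nU(n),U(\rho N))$ converges in distribution to $(\min_{[0,v]}B,B(v))$, where $B$ is a standard Brownian motion. By the reflection principle, the probability of the first two conditions of $G_N$ tends to
\[
\PP\bigl(\rho^\kappa<B(v)<\rho^\kappa+1\bigr)\ \geq\ \frac1{\sqrt{2\pi v}}\exp\Bigl(-\frac{(\rho^\kappa+1)^2}{2v}\Bigr)\ \geq\ 3c_0\rho^{-\kappa}.
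\]
The last step uses $\rho^{2\kappa}/(4\kappa)\leq v\leq\rho^{2\kappa}$ and $\rho^\kappa+1\leq2\rho^\kappa$.

For large $N$, the variance of $W_j(\rho N)$ is at most $42^2\rho^{2\kappa}/\lambda$. By Kolmogorov's maximal inequality, the third condition of $G_N$ fails with probability at most $8\cdot42^2\rho^{2\kappa}/\lambda$. With~\eqref{eq:const}, we obtain $\PP(G_N)\geq c_0\rho^{-\kappa}\geq\rho^{-s}$ for all large $N$.

Fix a large $N$. The event that $N$ is good and the events $G_N,G_{\rho N},G_{\rho^2N},\dots$ depend on disjoint sets of iterations, so they are independent. Hence the walk survives up to counter value $\rho^iN$ with probability at least $\PP(N\text{ is good})\,\rho^{-si}$, for all $i\geq0$. As $\PP(T>n)$ is non-increasing, it is at least $cn^{-s}$ for some $c>0$.

Finally, $\EE(T^s)<\infty$ would imply $n^s\PP(T>n)\to0$. So $\EE(T^s)$ is finite exactly when $M$ does not halt.\qed
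\end{proof}

\subsection{Correctness of the Decision Procedures}

Both procedures begin with the same preprocessing. A deterministic coordinate is a polynomial in $n$, and Cauchy's bound on its roots allows us to check whether it is positive on $\mathbb{N}$. If it is not, then $T$ is bounded. If it is, we delete the coordinate. If no coordinate remains, then $T=\infty$.

If some coordinate is falling, or balanced but not neutral, the walk is PAST by Lemma~\ref{lem:tail}. We may thus assume that every coordinate is rising or neutral. By Lemmas~\ref{lem:tail} and~\ref{lem:escape}, a walk that satisfies the hypotheses of Lemma~\ref{lem:escape} is not PAST, and it is AST exactly when it has a neutral coordinate.

\begin{proof}[of Proposition~\ref{prop:one}]
Consider the run that always takes a largest step. Its step at time $t$ is at least $\mu_1(t)$, which is non-negative from a computable time on. So we can decide whether this run survives forever. If it does not, then $T$ is bounded, because its position dominates that of every other run. If it does, then the hypotheses of Lemma~\ref{lem:escape} hold, because its position at time $n$ is at least $\EE(Y_1(n))$.\qed
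\end{proof}

\begin{proof}[of Theorem~\ref{thm:two}]
Let $\Delta_j=q_{1j}-q_{2j}$. This is a nonzero polynomial of degree $e_j$. Let $\sigma_j\in\{+1,-1\}$ be the sign of its leading coefficient. The step of coordinate $j$ at time $t$ is $\mu_j(t)+\Delta_j(t)\xi_t$, where $\xi_t=p_2$ for the first branch and $\xi_t=-p_1$ for the second.

\smallskip\noindent\emph{Neutral coordinates.} A neutral coordinate imposes a constant lower or upper bound on $\xi_1+\dots+\xi_n$, according to its sign $\sigma_j$. If both signs occur, this sum is confined to a bounded interval. A fixed number of equal branches in a row then ends the loop, so the walk is PAST. Otherwise we keep only the most restrictive neutral coordinate, if there is one. After possibly swapping the branches, its sign is $+1$.

\smallskip\noindent\emph{Normalization.} Choose a rational $c\in(0,1]$ such that $\mu_j-2c\sigma_j\Delta_j$ has a positive leading coefficient for every rising $j$. Compute $N_1\geq1$ such that, for all $n\geq N_1$,
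\[
\sigma_j\Delta_j(n)>0,\qquad|\Delta_j(n)|\geq(1-\tfrac c2)|\Delta_j(n+1)|,\qquad\mu_j(n)\geq2c|\Delta_j(n)|,
\]
where the last inequality is required only for rising $j$. For $n\geq N_1$ put $z_j(n)=Y_j(n)/|\Delta_j(n)|$. If $j$ is rising and $z_j(n)>0$, then
\begin{align*}
z_j(n+1)&\geq(1-\tfrac c2)z_j(n)+2c+\sigma_j\xi_{n+1}\\
&\geq\min(z_j(n),2)+c+\sigma_j\xi_{n+1}.
\end{align*}
If $j$ is neutral, then $z_j(n+1)=z_j(n)+\xi_{n+1}$.

Let $z^+(n)$ be the minimum of $2$ and all $z_j(n)$ with $\sigma_j=+1$. Define $z^-(n)$ in the same way for $\sigma_j=-1$. The guard holds at time $n$ exactly when $z^+(n)$ and $z^-(n)$ are positive. In that case
\begin{equation}\label{eq:zpm}
\begin{aligned}
z^+(n+1)&\geq\min\bigl(2,\ z^+(n)+\xi_{n+1}\bigr),\\
z^-(n+1)&\geq\min\bigl(2,\ z^-(n)-\xi_{n+1}+c\bigr).
\end{aligned}
\end{equation}

\smallskip\noindent\emph{A finite horizon.} Let $N_2=N_1+\lceil2/c\rceil$. If no run of length $N_2$ survives, then $T\leq N_2$. We show that otherwise the hypotheses of Lemma~\ref{lem:escape} hold.

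Take a surviving run of length $N_2$. Suppose that $z^++z^-<2$ at all times in $[N_1,N_2]$. Then both terms are below $2$, and by~\eqref{eq:zpm} their sum grows by at least $c$ in each step. This is impossible for $\lceil2/c\rceil$ steps. So $z^++z^-\geq2$ at some time in $[N_1,N_2]$. Cut the run at this time and put $w=2z^+/(z^++z^-)$. Then
\begin{equation}\label{eq:inv}
0<w<2,\qquad z^+\geq w,\qquad z^-\geq2-w.
\end{equation}

Continue the run by choosing $\xi=p_2$ if $w\leq1$ and $\xi=-p_1$ otherwise, each time replacing $w$ by $w+\xi$. As $0<p_1,p_2<1$, the value $w$ stays in $(0,2)$. By~\eqref{eq:zpm}, the other two inequalities of~\eqref{eq:inv} are preserved as well. So this run survives forever.

Along this run the partial sums of the $\xi_t$ are bounded. Summation by parts gives $\sum_{t\leq n}\Delta_j(t)\xi_t=O(n^{e_j})$. For rising $j$, the sum $\sum_{t\leq n}\mu_j(t)$ has degree at least $e_j+1$ and a positive leading coefficient. Hence $Y_j(n)/n^{e_j}\to\infty$, as required.

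\smallskip\noindent\emph{Complexity.} The number $c$ can be read off from leading coefficients, and $N_1$ from Cauchy's root bound. Both have polynomial bit length. So do $N_2$ and all positions up to time $N_2$. We can therefore guess a surviving run of length $N_2$ one step at a time, storing only the counter and the position. The preprocessing also takes polynomial space. Savitch's theorem completes the proof.\qed
\end{proof}

\end{document}
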